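# Causal Lag Structure Discovery without Causal Sufficiency via Coefficient Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for causal lag discovery in vector autoregressions usually require every confounder to be observed, and they treat drifting coefficients as a source of bias. We show that drift can replace the observed confounders. Hidden confounders may have any dimension and act nonlinearly. We require that the unobserved input has nearly time-invariant linear dynamics, and that drifting edges out of the same series follow linearly independent paths. First, we give a necessary and sufficient graphical criterion for a lag coefficient to be identified. Second, we determine the minimax rate. For Lipschitz drift of size $\delta$, and a hidden input within $\kappa$ of time-invariant dynamics, it is

$$\min\Big\{1,\;T^{-1/3}+\frac{\kappa+T^{-1/2}}{\delta}+\frac1{T\delta^{5/2}}\Big\},$$

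and the term $T^{-1/3}$ disappears for constant edges. Third, we construct asymptotically valid $z$-tests and control the false discovery rate (FDR). No instruments, proxies, non-Gaussianity or knowledge of which edges drift are needed.

## 1 Introduction

A causal lag graph records which series affects which other, and after what delay. Tan et al. (2026) estimate it in a vector autoregression (VAR) with drifting coefficients and nonlinear confounding. They learn the effect of the confounders, subtract it, and test the remaining coefficients. Their guarantee requires causal sufficiency, meaning that all confounders are observed. When two of three confounders are withheld in their benchmark, the FDR of their LightGBM variant rises from 0.047 to 0.180. They leave the weakening of this assumption open.

In a stationary model with unrestricted confounding nothing can be done, since any lagged effect can be moved into the hidden input. Drift changes this. Consider

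$$Y^{(1)}_t=a(t/T)\,Y^{(1)}_{t-1}+\eta^{(1)}_t,\qquad Y^{(2)}_t=h\,Y^{(1)}_{t-1}+c\,\eta^{(1)}_{t-1}+\eta^{(2)}_t,$$

where $h$ is a causal effect and $c$ is confounding by an unobserved shock. Eliminating the shock gives

$$Y^{(2)}_t=(h+c)\,Y^{(1)}_{t-1}-c\,a\big(\tfrac{t-1}{T}\big)\,Y^{(1)}_{t-2}+\eta^{(2)}_t .$$

The lag-1 regression coefficient is biased by $c$. The lag-2 coefficient repeats the movement of $a$ with slope $-c$. This *echo* reveals $c$, and hence $h$. We ask how far this extends when neither the graph nor the confounding is known, and how much drift it takes. The contributions are:

1. **An exact identification criterion** for each coefficient (Theorem 1), with an extension to contemporaneous effects (Proposition 2).
2. **The minimax rate**, with no logarithmic gap, attained by a least-squares procedure (Theorems 3 and 4). For $\kappa=0$, consistency is possible exactly when $\delta\gg T^{-2/5}$, and hidden confounding does not slow pointwise estimation once $\delta\gtrsim T^{-1/6}$.
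3. **Valid tests and FDR control** for the identified coefficients, after any data-driven choice of lag order (Theorem 5).
4. **Full identification of the benchmark of Tan et al.** with none of its confounders observed (Section 5).

## 2 Related Work

**Hidden confounding in time series.** Constraint-based methods return partial ancestral graphs (Gerhardus and Runge, 2020). Geiger et al. (2015) study a VAR(1) with no more hidden than observed components. Generically, they obtain unique identification for independent non-Gaussian noise, and a finite list of candidates when there is no feedback. Other results use instruments (Thams et al., 2024), spectrally sparse confounding (Schur and Peters, 2024), or conditions on the lag structure (Hochsprung et al., 2025). In a stationary benchmark, Xia et al. (2026) find that longer records do not restore the error control of current methods.

**Identification from change.** The use of mechanism changes for causal discovery goes back at least to Tian and Pearl (2001). Huang et al. (2019) identify models with randomly varying coefficients and uncorrelated white noises. Sadeghi et al. (2025) allow confounders that are smooth functions of time. Rigobon (2003) and Rothenhäusler et al. (2015) keep the coefficients fixed and exploit changing variances. Magnusson and Mavroeidis (2014) use instability in part of a system to identify its stable parameters. Closest in mechanism is the scalar blind deconvolution of Hopgood and Rayner (2003), which separates a drifting autoregression from a fixed filter. To our knowledge, neither an edge-wise criterion nor a minimax rate was available for our problem.

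**Borrowed techniques.** The ambiguity of a dynamic model under left multiplication by a filter is classical (Hatanaka, 1975). Non-containment of parent sets also appears in Lachapelle et al. (2022). Our echo regression is a split-sample instrumental-variable regression (Angrist and Krueger, 1995). The last term of our rate reflects the many-weak-instruments phenomenon (Chao and Swanson, 2005), and its lower bound uses a random-sign prior (Ingster and Suslina, 2003). Inference from block estimates follows Ibragimov and Müller (2010). The FDR step is due to Benjamini and Yekutieli (2001), in the form of Blanchard and Roquain (2008).

## 3 Methodology

### 3.1 The Drifting VAR with a Hidden Input

We observe $Y_1,\dots,Y_T\in\mathbb R^n$ from the $L^2$-bounded solution of

$$Y_t=\sum_{k=1}^pA_k(t/T)\,Y_{t-k}+\xi_t,\qquad t\le T.\tag{1}$$

Here $n$ and $p$ are fixed, and $p$ is only an upper bound on the lag order. Functions of rescaled time $u=t/T$ keep their value at $0$ for $u<0$.

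The *hidden input* $\xi_t$ collects noise and confounding. The leading example is $\xi_t=g(W_{t-1},\dots,W_{t-p})+\varepsilon_t$ with $W$ unobserved. We start from the representation

$$\xi_t=\mu(t/T)+\sum_{s\ge0}\Psi_s\eta_{t-s},\qquad\Psi_0=I.\tag{2}$$

The $\eta_t$ are centred and serially uncorrelated, with covariance $\Sigma(t/T)\succ0$, and $\Psi(z)=\sum_s\Psi_sz^s$ is outer (minimum phase). Every stationary process whose spectral density has integrable log-determinant has this form. The substantive restriction is that $\Psi$ does not depend on time. Section 4 allows this to hold only approximately.

Write $B(u,z)=\sum_{k\ge0}B_k(u)z^k$, where $B_0=I$, $B_k=-A_k$, and $A_k=0$ for $k>p$. For a triple $e=(i,j,k)$, write $A_e=A_k[i,j]$. The *causal lag graph* is $\{e:A_e\not\equiv0\}$.

**Definition 1 (Drift).** The *drift set* is $\mathcal E=\{e:A_e\text{ is not constant}\}$. The drifting parents of $i$ and the drifting children of $j$ are

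$$P_i=\{(j,k):(i,j,k)\in\mathcal E\},\qquad E_j=\{(i,k):(i,j,k)\in\mathcal E\}.$$

Let $U$ be uniform on $[0,1]$. Condition **(D$_\delta$)** holds if, for every $j$, all eigenvalues of the covariance matrix of $(A_k[i,j](U))_{(i,k)\in E_j}$ are at least $\delta^2$. Condition **(D)** is (D$_\delta$) for some $\delta>0$.

Edges out of different series may share a path. If each series has at most one drifting outgoing edge, (D) holds automatically.

**Definition 2 (Protected coefficient).** Write $l\prec_s i$ if $(j,k+s)\in P_i$ for every $(j,k)\in P_l$. A triple $(i,j,k)$ with $k\le p$ is *protected* if there is no pair $(l,s)$ with

$$1\le s\le k,\qquad l\prec_s i,\qquad B_{k-s}[l,j]\not\equiv0 .$$

The relation $l\prec_s i$ says that equation $l$, delayed by $s$ steps, can be added to equation $i$ without creating a new drifting coefficient. For example, if all drift is at lag 1 and every equation has some, then every coefficient at every lag is protected.

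**Goal.** Learn $\mathcal E$ and the protected coefficients from $Y$ alone.

### 3.2 Echoes

Let $\Pi=\Psi^{-1}$. A long autoregression fitted near time $u$ estimates the filter

$$\Phi(u,z)=\Pi(z)\,B(u,z).\tag{3}$$

If $\alpha=(i,k)\notin E_j$, then, for time-invariant slopes $\gamma^j_\alpha$,

$$\Phi_k[i,j](u)=\text{const}+\sum_{(i',k')\in E_j,\ k'<k}\gamma^j_\alpha(i',k')\,\Phi_{k'}[i',j](u).\tag{4}$$

Under (D), no coordinate in $E_j$ is an affine function of shorter-lag coordinates (Lemma A.2). So the relations (4) locate the drift. Their slopes determine enough of $\Pi$ to recover every protected coefficient.

### 3.3 Full Pipeline

The procedure takes a resolution $\delta_0\in(0,1]$. It also uses a large constant $C_1$ and a small constant $c_1$, which depend only on $n,p$ and the constants of Assumption 1. Set

$$m=\lceil\log^2T\rceil,\qquad K=\lceil C_1/\delta_0\rceil,\qquad M=2K\lceil T^{3/7}/K\rceil .$$

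If a required inverse does not exist, the output is zero.

1. **Block regressions.** Split $(0,1]$ into $M$ equal blocks. In block $b$, discard the first $3m$ times and regress $Y_t$ on an intercept and $m$ lags. Let $\hat\Phi_{b,k}$ be minus the lag-$k$ coefficient matrix, for $k\le2p$.

2. **Cross-fitted covariance.** Collect the blocks into $K$ equal consecutive groups. Fix a source $j$ and let $\mathcal I=\{1,\dots,n\}\times\{1,\dots,2p\}$. In each group, average the vectors $(\hat\Phi_{b,k}[i,j])_{(i,k)\in\mathcal I}$ over the odd blocks. Stack the $K$ averages as rows, centre the columns, and divide by $\sqrt K$ to obtain $X_1$. Form $X_2$ from the even blocks. Put $\hat G=(X_1^\top X_2+X_2^\top X_1)/2$.

3. **Drift test.** For $\alpha=(i,k)$ with $k\le p$, let
$$\tau_\alpha=\inf_v\ v^\top(\hat G+c_1\delta_0^2I)\,v,$$
where $v_\alpha=1$ and all other nonzero entries of $v$ have lag below $k$. Put $\alpha$ in $\hat E_j$ if $\tau_\alpha>\delta_0^2/10$. Doing this for every $j$ defines $\hat{\mathcal E}$ and $\hat P_i$.

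4. **Echo regression.** For $\alpha=(i,k)\in\mathcal I\setminus\hat E_j$, let $J$ consist of the elements of $\hat E_j$ with lag below $k$. Set $\hat\gamma^j_\alpha=\hat G_{JJ}^{-1}\hat G_{J\alpha}$.

5. **Hidden filter.** Set $\hat\Pi_0=I$ and proceed for $s=1,\dots,p$. If $l\prec_s i$ according to $\hat{\mathcal E}$, set $\hat\Pi_s[i,l]=0$. Otherwise take the lexicographically first $(j,k)\in\hat P_l$ with $(j,k+s)\notin\hat P_i$, and set
$$\hat\Pi_s[i,l]=\sum_{(i',k')\in\hat E_j,\ k\le k'<k+s}\hat\gamma^j_{(i,k+s)}(i',k')\;\hat\Pi_{k'-k}[i',l].\tag{5}$$

6. **Output.** With $\hat B_{b,0}=I$, compute for $k\le p$
$$\hat B_{b,k}=\hat\Phi_{b,k}-\sum_{s=1}^k\hat\Pi_s\hat B_{b,k-s},\qquad\hat A_{b,k}=-\hat B_{b,k}.$$

A *window* $\mathcal W$ is a deterministic set of $M_w$ consecutive blocks, of length $T_w=M_wT/M$. The estimate $\hat A_e(\mathcal W)$ is the average of $\hat A_{b,e}$ over $\mathcal W$. Its target $\bar A_e(\mathcal W)$ is the plain time average of $A_e$ over $\mathcal W$. An edge that is absent throughout the window therefore has target exactly zero.

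## 4 Theoretical Analysis

**What is identified.** An *explanation* is a triple $(B,\Psi,\Sigma)$ as in Section 3.1, of any finite lag order, with $B$ continuous in $u$ and invertible for $|z|\le1$. Its local spectral density (Dahlhaus, 1997) is

$$f(u,\omega)=\tfrac1{2\pi}\,B(u,z)^{-1}\Psi(z)\,\Sigma(u)\,\Psi(z)^*B(u,z)^{-*},\qquad z=\exp(-\mathrm i\omega).$$

Two explanations are *equivalent* if these densities agree for every $u$.

**Theorem 1 (Identification).** *Let $(B,\Psi,\Sigma)$ satisfy (D).*

*(a) The drift set of every equivalent explanation contains $\mathcal E$. It equals $\mathcal E$ if and only if that explanation satisfies (D).*

*(b) The path $A_e$ is the same in all equivalent explanations satisfying (D) if and only if $e$ is protected.*

By (a), restricting the competitors to (D) amounts to preferring explanations with the fewest drifting coefficients.

**Proposition 2 (Contemporaneous effects).** *Allow $B_0=I-A_0$, where $A_0$ is constant with zero diagonal. Suppose that the true $A_0$ is acyclic, that (D) holds, and that $l\prec_s i$ with $s\ge0$ occurs only for $l=i$, $s=0$. Then every equivalent explanation satisfying (D) has the same $A_0,\dots,A_p$.*

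**How much drift is needed.** We return to $A_0=0$. Fix $C_0\ge4$ and $\rho\in[1/2,1)$.

**Assumption 1.**

- **(S)** Each $A_k$ is $C_0$-Lipschitz, and $\|B(u,z)^{\pm1}\|\le C_0$ for $|z|\le1/\rho$.
- **(M)** $\mathbb E\xi_t=\mu(t/T)$ with $\mu$ $C_0$-Lipschitz. Every coordinate of $\xi_t$ has $L^9$ norm at most $C_0$. The $\beta$-mixing coefficients of $\xi$ satisfy $\beta(s)\le C_0\rho^s$.
- **(H$_\kappa$)** There is a process of the form (2) such that, on every finite stretch of time, its covariance matrix and that of $\xi$ differ by at most $\kappa$ in operator norm. Its $\Psi^{\pm1}$ are analytic and bounded by $C_0$ on $|z|\le1/\rho$. Its $\Sigma$ is $C_0$-Lipschitz with $\|\Sigma^{\pm1}\|\le C_0$.

Let $\mathcal P(\delta,\kappa)$ be the class of models satisfying Assumption 1 and (D$_\delta$). Both $\delta\in(0,1]$ and $\kappa\ge0$ may depend on $T$. Define

$$r(\delta)=\frac{\kappa+T^{-1/2}}{\delta}+\frac1{T\delta^{5/2}}.$$

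**Theorem 3 (Upper bound).** *Suppose $r(\delta_0)\to0$.*

*(a) $P(\hat{\mathcal E}\subseteq\mathcal E)\to1$ uniformly under Assumption 1, whether or not (D) holds.*

*(b) Let $\min(\delta,T^{-1/3})\le\delta_0\le\delta$. Then, uniformly over $\mathcal P(\delta,\kappa)$, we have $P(\hat{\mathcal E}=\mathcal E)\to1$ and, for any sequence of windows,*

$$\max_{e\text{ protected}}\big|\hat A_e(\mathcal W)-\bar A_e(\mathcal W)\big|=O_p\big(r(\delta)+T_w^{-1/2}\big).$$

The full-sample window estimates constant coefficients at rate $r(\delta)$. A window of length of order $T^{2/3}$ containing $u_0$ estimates $A_e(u_0)$ at rate $r(\delta)+T^{-1/3}$. When $\kappa=0$, the single choice $\delta_0=T^{-1/3}$ serves all $\delta\ge T^{-1/3}$.

**Proof idea.** Up to small errors, the block estimates equal the path of $\Phi$ plus independent noise. Multiplying odd by even blocks removes the bias that this noise would cause in $\hat G$. The remaining errors have orders $\kappa+T^{-1/2}$ (signal times error) and $\sqrt K/T$ (noise times noise). The echo regression divides them by $\delta$ and $\delta^2$. Resolving a Lipschitz path of size $\delta$ takes $K\asymp1/\delta$ groups.

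**Theorem 4 (Lower bound).** *Let $n\ge2$, $\delta\le1/12$, and fix $u_0\in(0,1]$. Let $\mathcal P'$ consist of the models in $\mathcal P(\delta,\kappa)$ in which $\xi$ is Gaussian, all coefficients are protected and $A_1[2,1]$ is constant. There is $c>0$ such that, for large $T$,*

$$\inf_{\hat a}\sup_{\mathcal P'}P\big(|\hat a-A_1[2,1]|\ge c\min\{1,r(\delta)\}\big)\ge\tfrac14,$$

$$\inf_{\hat A}\sup_{\mathcal P'}P\Big(\max_e|\hat A_e-A_e(u_0)|\ge c\min\{1,r(\delta)+T^{-1/3}\}\Big)\ge\tfrac14 .$$

The coefficients are bounded, so the zero estimator attains the rate when $r(\delta)$ stays away from zero. Theorems 3 and 4 thus give the minimax rate in all regimes. Uniformly consistent estimation is possible if and only if $\delta\gg\max(\kappa,T^{-2/5})$. For $\kappa=0$ and $\delta\asymp T^{-\gamma}$, the rates are:

| Drift exponent | Constant edge | All coefficients at $u_0$ |
|---|---|---|
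| $0\le\gamma\le1/6$ | $T^{\gamma-1/2}$ | $T^{-1/3}$, as without confounding |
| $1/6\le\gamma\le1/3$ | $T^{\gamma-1/2}$ | $T^{\gamma-1/2}$ |
| $1/3\le\gamma<2/5$ | $T^{5\gamma/2-1}$ | $T^{5\gamma/2-1}$ |
| $\gamma\ge2/5$ | no consistent estimator | no consistent estimator |

Inside the third regime, the drift is smaller than the error with which its path can be estimated, yet it still removes the confounding.

**From coefficients to discoveries.** Split a window with even $M_w$ into adjacent pairs of blocks $(b,b')$, and define the standard error by

$$\hat s_e^2=M_w^{-2}\sum_{(b,b')}(\hat A_{b,e}-\hat A_{b',e})^2 .$$

Let $\pi_e$ be the two-sided normal $p$-value of $\hat A_e(\mathcal W)/\hat s_e$. Let $\hat{\mathcal G}$ consist of $\hat{\mathcal E}$ and all $e$ whose full-sample estimate exceeds $T^{-1/4}$ in absolute value. Call $e$ *certified* if it satisfies Definition 2 for the drift set $\hat{\mathcal E}$ and the graph $\hat{\mathcal G}$.

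**Theorem 5 (Inference).** *Let Assumption 1 hold with $\kappa=0$, let $(B,\Psi,\Sigma)$ be fixed, and assume (D). Suppose $\xi_t=g_t+\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with a fixed density and are independent of the process $(g_t)$. Take $\delta_0=T^{-1/3}$ and $T^{3/5}\le T_w=o(T)$.*

*(a) With probability tending to one, the certified coefficients are exactly the protected ones. If all are protected, then with probability tending to one $\hat{\mathcal G}$ is the causal lag graph.*

*(b) For protected $e$, $\ (\hat A_e(\mathcal W)-\bar A_e(\mathcal W))/\hat s_e\xrightarrow{d}\mathcal N(0,1)$.*

*(c) For $q\in(0,1)$, put $q'=q/(n^2p\sum_{j\le n^2p}1/j)$. Let $\mathcal D$ be any data-dependent set of certified coefficients with $\pi_e\le q'|\mathcal D|$ for all $e\in\mathcal D$. Then, for the hypotheses $\bar A_e(\mathcal W)=0$, we have $\limsup_T\mathrm{FDR}(\mathcal D)\le q$.*

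Part (c) covers the Benjamini–Yekutieli procedure after any lag selection, if $\pi_e$ is set to one for uncertified coefficients and discarded lags. Unlike Theorem 3, Theorem 5 is pointwise in the model.

## 5 The Synthetic Benchmark Revisited

The benchmark of Tan et al. (2026) has a constant lag-1 cycle on three series. Series 1 and 2 have a lag-2 self-effect $0.3(1-3u/2)_+$, and series 3 has a lag-3 self-effect $0.3(1-3u)_+$. Three AR(1) confounders enter through fixed nonlinear functions. With the confounders in their stationary regime, (2) holds.

Each series has one drifting outgoing edge, so (D) holds. The parent sets are $P_1=\{(1,2)\}$, $P_2=\{(2,2)\}$ and $P_3=\{(3,3)\}$, so no relation $l\prec_s i$ with $s\ge1$ holds. By Theorem 1, every coefficient, including the constant cycle, is identified without observing any confounder.

Explicitly, with $(k_1,k_2,k_3)=(2,2,3)$, the entry $\Pi_s[i,j]$ is the slope of $\Phi_{k_j+s}[i,j](u)$ against $\Phi_{k_j}[j,j](u)$. This is a population statement, and we make no claim about accuracy at the benchmark's sample size.

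## 6 Conclusion

When the hidden input has stable dynamics, coefficient drift separates causal edges from confounded ones. Under (D), the protected coefficients are exactly those that can be learned, and $r(\delta)$ is the cost of not observing the confounders. No nuisance function is fitted, so no rate condition on a first-stage learner is needed.

## 7 Future Work

Condition (D) excludes a single regime change that moves several edges out of one series, and that case needs a different criterion. Feedback from $Y$ to the hidden variables, or a changing ratio of confounding to noise, generally makes $\Psi$ drift. Our results cover these only through $\kappa$, and adjusting first for observed confounders could reduce it. Growing $n$ and finite-sample performance also remain open.

**AI use statement.** This paper was written by an AI system. Its proofs have not been checked by a human reader, and no simulations were run.

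## Appendix A: Full Proofs

### A.1 Notation and cited results

**Roadmap.** Section A.2 is algebraic and proves the identification results. Section A.3 reduces the block regressions to signal plus independent noise. Sections A.4–A.6 prove Theorems 3–5.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbf e_i$ for unit vectors. Constants $c,C$ depend only on $n,p,C_0,\rho$, except in Section A.6, where they may depend on the fixed model. All $O_p$ and $o_p$ statements in Sections A.3 and A.4 are uniform over the class. Throughout, $T$ is large. Besides named standard inequalities, we use three results.

- **(F1)** (Wiener and Masani, 1957.) A spectral density $f$ with integrable $\log\det f$ has a unique factorization $2\pi f=\Theta\Omega\Theta^*$ with $\Theta$ outer, $\Theta(0)=I$ and $\Omega\succ0$. An outer function is invertible in the open disc. It stays outer when multiplied by a function that is analytic and invertible on the closed disc.
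- **(F2)** (Berbee, 1979.) If random vectors $X,Y$ have mixing coefficient $\beta$, then on an extended space there is a copy of $Y$ that is independent of $X$ and equals $Y$ with probability $1-\beta$.
- **(F3)** (Brillinger, 1981, Theorem 2.3.2.) The joint cumulant of the row products of a table of random variables is the sum, over indecomposable partitions of the table, of the products of the cumulants of the parts.

### A.2 Identification

Products of series in $z$ are formal. Define

$$V_j=\operatorname{span}\{(B(u,z)-B(u',z))\mathbf e_j:u,u'\in[0,1]\}.$$

Always $V_j\subseteq\operatorname{span}\{z^k\mathbf e_i:(i,k)\in E_j\}$. Equality holds exactly when no nontrivial combination of the paths in $E_j$ is constant. Hence (D) holds if and only if every $V_j$ is spanned by monomials $z^k\mathbf e_i$, and those monomials are then indexed by $E_j$.

Let $\mathcal R$ be the set of series $R=I+\sum_{s\ge1}R_sz^s$ with $R_s[i,l]=0$ unless $l\prec_s i$.

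**Lemma A.1 (The ambiguity group).** *Assume (D).*

*(i) A series $R$ with $R_0=I$ lies in $\mathcal R$ if and only if $RV_j=V_j$ for all $j$. In particular, $\mathcal R$ is a group.*

*(ii) $(i,j,k)$ is protected if and only if $(RB)_k[i,j]$ is the same path for all $R\in\mathcal R$.*

*(iii) There is $R^\circ\in\mathcal R$ such that $\Pi^\circ=\Pi(R^\circ)^{-1}$ satisfies $\Pi^\circ_s[i,l]=0$ whenever $s\ge1$ and $l\prec_s i$.*

*Proof.* (i) We have $Rz^k\mathbf e_l=\sum_{s,i}R_s[i,l]z^{k+s}\mathbf e_i$. This lies in $V_j$ for all $l$ and all $(j,k)\in P_l$ exactly when $R\in\mathcal R$. Multiplication by $R$ is injective and $V_j$ is finite-dimensional, so $RV_j\subseteq V_j$ implies equality.

(ii) The difference $(RB)_k[i,j]-B_k[i,j]$ equals $\sum_{s=1}^k\sum_lR_s[i,l]B_{k-s}[l,j]$, and the entries with $l\prec_s i$ are free.

(iii) We construct $Q=(R^\circ)^{-1}$ recursively. We have $(\Pi Q)_s=Q_s+\sum_{s'=1}^s\Pi_{s'}Q_{s-s'}$. Choose the free entries of $Q_s$ to cancel the corresponding entries of the sum. ∎

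Put $B^\circ=R^\circ B$, so that $\Phi=\Pi^\circ B^\circ$. By (i), $B^\circ$ has drift set $\mathcal E$. By (ii), protection depends only on the orbit $\mathcal RB$. Thus $B^\circ$ and $B$ have the same protected coefficients, with the same values.

**Proof of Theorem 1.** The normalized outer factor of $f(u,\cdot)$ is $B(u,\cdot)^{-1}\Psi$. By (F1), equivalent explanations share $\Phi$. Marking the second explanation by tildes, we get $\tilde B=RB$ with $R=\tilde\Psi\Pi$ and $R_0=I$. Hence $\tilde V_j=RV_j$.

(a) If $(i,k)\in E_j$, then $Rz^k\mathbf e_i\in\tilde V_j$ has coefficient one on $z^k\mathbf e_i$. So $E_j\subseteq\tilde E_j$. Since $\dim\tilde V_j=|E_j|$, the second explanation satisfies (D) exactly when $|\tilde E_j|=|E_j|$ for all $j$.

(b) If it satisfies (D), then $RV_j=V_j$, so $R\in\mathcal R$ and the protected paths agree.

Conversely, let $(l,s)$ violate protection of $(i,j,k)$. Take $R=I+\frac12z^s\mathbf e_i\mathbf e_l^\top$, which lies in $\mathcal R$ and is invertible on the closed disc. Then $(RB,R\Psi,\Sigma)$ is an equivalent explanation of order at most $2p$. It satisfies (D) by Lemma A.1(i), and it changes $B_k[i,j]$ by $\frac12B_{k-s}[l,j]\not\equiv0$. ∎

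This converse is not an artefact of using second moments. Adding half of equation $l$ at time $t-s$ to equation $i$ at time $t$ gives a model with the same sample path. Under (S), its coefficients are those of $RB$ up to $O(1/T)$.

**Proof of Proposition 2.** The normalized outer factor is now $B^{-1}\Psi B_0$. So $\tilde B=RB$ with $R_0=\tilde B_0B_0^{-1}$, and again $\tilde V_j=RV_j$.

Let $L_{jk}$ be the space of $z^k$-coefficients of those elements of $V_j$ that are divisible by $z^k$. By (D), $L_{jk}=\operatorname{span}\{\mathbf e_i:(j,k)\in P_i\}$. Likewise $\tilde L_{jk}=R_0L_{jk}$ is a coordinate subspace. The hypothesis implies $P_l\ne\emptyset$ and

$$\bigcap_{(j,k)\in P_l}L_{jk}=\operatorname{span}\{\mathbf e_i:l\prec_0 i\}=\mathbb R\mathbf e_l .$$

Therefore $R_0$ maps each coordinate axis to a coordinate axis, so it is a scaled permutation.

We finish as in Shimizu et al. (2006). By acyclicity, every nontrivial row permutation of $B_0$ has a zero on its diagonal. Since $R_0B_0$ has unit diagonal, $R_0=I$. The proof of Theorem 1 now gives $R\in\mathcal R=\{I\}$. ∎

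Fix $j$ and write $\phi^j(u)=(\Phi_k[i,j](u))_{(i,k)\in\mathcal I}$ and $a^j(u)=(A_k[i,j](u))_{(i,k)\in E_j}$. By (3),

$$\phi^j(u)=\text{const}-Ha^j(u),\qquad H_{(i,k),(l,k')}=\Pi_{k-k'}[i,l],\tag{A.1}$$

where $\Pi_s=0$ for $s<0$.

**Lemma A.2 (Echo relations).** *Under Assumption 1:*

*(i) For $\alpha\in\mathcal I\setminus E_j$, (4) holds with $|\gamma^j_\alpha|\le C$.*

*(ii) If $v$ is supported on $E_j$, then $|H^\top v|\ge c|v|$. If $\alpha\in E_j$ and $v$ is admissible for $\tau_\alpha$, then $|H^\top v|\ge1$.*

*(iii) Under (D), step 5 run with the true $\mathcal E$ and $\gamma$ returns $\Pi^\circ_1,\dots,\Pi^\circ_p$.*

*Proof.* Let $H_E$ consist of the rows of $H$ in $E_j$. Ordered by lag, it is block lower triangular, with identity diagonal blocks and bounded entries. So $\|H_E^{-1}\|\le C$.

For (i), take $(\gamma^j_\alpha)^\top=H_{\alpha\cdot}H_E^{-1}$. Since $\alpha\notin E_j$, this row is supported on lags below that of $\alpha$. The first claim of (ii) is the bound on $H_E^{-1}$. The second holds because $(H^\top v)_\alpha=1$.

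For (iii), let $(j,k)\in P_l$ and $(j,k+s)\notin P_i$. By Lemma A.1(i), $z^k\Pi^\circ\mathbf e_l\in\Pi V_j$. This space is spanned by the differences $(\Phi(u,z)-\Phi(u',z))\mathbf e_j$. Each difference satisfies (4) at $\alpha=(i,k+s)$ with zero constant, so $z^k\Pi^\circ\mathbf e_l$ does too. That identity is (5). The remaining entries vanish by Lemma A.1(iii). ∎

### A.3 The block regressions

Since $r(\delta_0)\to0$, we have $\kappa\to0$ and $K=o(T^{2/5})$. Hence $M\asymp T^{3/7}$, and the block length is $N:=T/M\asymp T^{4/7}$.

Let $\phi=(\Phi_1,\dots,\Phi_{2p})$, let $\phi_b$ be its integral average over block $b$, and let $\hat\phi_b$ be the estimate from step 1. We write $\langle\cdot\rangle_b$ for the average over the retained times of block $b$.

**Lemma A.3 (Signal plus noise).** *Under Assumption 1, $\hat\phi_b=\phi_b+d_b+Z_b+\Delta_b$, where:*

*(i) $d_b$ is deterministic and $|d_b|\le C\kappa$.*

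*(ii) $\mathbb EZ_b=0$, $\mathbb E|Z_b|^2\le C/N$ and $\mathbb E|Z_b|^4\le m^C/N^2$. The law of $(Z_1,\dots,Z_M)$ is within $o(1)$ in total variation of the product of its marginals.*

*(iii) For one event $\Omega_T$ with $P(\Omega_T)\to1$, we have $\|\Delta_b\mathbf 1_{\Omega_T}\|_{L^2}\le C(\kappa^2+T^{-1/2})$ for all $b$.*

*Proof. Step 1 (moving-average form).* Let $\mathsf A(u)$ be the companion matrix. Since $\det(I-z\mathsf A(u))=\det B(u,z)$, (S) and Cauchy's estimate give $\|\mathsf A(u)^s\|\le C\rho^s$. Fix $s_0$ with $C\rho^{s_0}\le1/4$. By Lipschitz continuity, every product of $s_0$ consecutive matrices $\mathsf A(t/T)$ has norm at most $1/2$. Hence $Y_t=\sum_s\Theta_{t,s}\xi_{t-s}$.

Write $B(u,z)^{-1}=\sum_s\Theta_s(u)z^s$. Telescoping the products gives, for some $\rho_1<1$,

$$\|\Theta_{t,s}\|+T\|\Theta_{t,s}-\Theta_s(t/T)\|\le C\rho_1^s.\tag{A.2}$$

In particular $\mathbb EY_t=B(t/T,1)^{-1}\mu(t/T)+O(1/T)$, so the mean varies by $O(1/M)$ within a block. Put

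$$y_t=\sum_{s\le m}\Theta_{t,s}(\xi_{t-s}-\mathbb E\xi_{t-s}),\qquad x_t=(y_t,\dots,y_{t-m}).$$

Then $Y_t-\mathbb EY_t-y_t$ is $O(\rho_1^m)$ in $L^8$, which is smaller than any power of $1/T$.

*Step 2 (second moments).* Let $\Gamma(u)$ be the covariance matrix of $m+1$ consecutive values of a stationary process with spectral density $f(u,\cdot)$. Bounding block Toeplitz matrices by their symbols shows that $\Gamma(u)$ has spectrum in a fixed interval $[c_*,C_*]\subset(0,\infty)$ and is $C$-Lipschitz in operator norm.

Replacing the coefficients in $x_t$ by $\Theta_s(t/T)$, $s\ge0$, changes each coordinate by $O(m/T)$ in $L^2$. The result is the image of $\xi-\mathbb E\xi$ under a linear map of norm at most $C_0$. Passing to the reference covariance in (H$_\kappa$) therefore costs $C_0^2\kappa$. Freezing $\Sigma$ at $t/T$ costs $m^C/T$. Thus

$$\|\mathbb Ex_tx_t^\top-\Gamma(t/T)\|\le C\kappa+m^C/T.\tag{A.3}$$

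*Step 3 (cumulants).* Take at most eight coordinates of $\xi$, at times that are not all equal, and split them at the largest time gap $s$. Replace the later group by the copy from (F2). The joint cumulant becomes zero. By Hölder's inequality, every mixed moment changes by at most $C\beta(s)^{1/9}$.

So the cumulants of $\xi$ of orders two to eight decay geometrically in the spread of their times. By (A.2) and multilinearity, the same holds for $y$. This has two consequences.

First, index the scalar entries of $y$ by $a=(\text{time},\text{coordinate})$. The covariance of $y_ay_{a'}$ with another such product is a fourth cumulant plus two products of covariances. These covariances have bounded absolute row sums. Hence, for any finite array $w$,

$$\operatorname{Var}\Big(\sum w_{aa'}y_ay_{a'}\Big)\le C\|w\|_F^2.\tag{A.4}$$

Second, let $W_b=\langle x_tx_t^\top-\mathbb Ex_tx_t^\top\rangle_b$. By (F3), the fourth cumulant of an entry of $\sum_tx_tx_t^\top$ is $O(N)$, uniformly in the lags. Indeed, an indecomposable partition links all four time indices, so three of them can be summed geometrically. With (A.4), each entry of $W_b$ has fourth moment at most $C/N^2$. Similarly, for deterministic $|c_t|\le1$, each entry of $\langle c_tx_t\rangle_b$ has $L^8$ norm at most $CN^{-1/2}$.

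*Step 4 (sample covariance).* Let $\hat\Gamma_b$ be the demeaned sample covariance of $(Y_t,\dots,Y_{t-m})$ in block $b$, and let $\bar\Gamma_b$ be the integral average of $\Gamma$. Then

$$\hat\Gamma_b=\bar\Gamma_b+D_b+W_b+U_b,$$

where $D_b$ is deterministic, $\|D_b\|\le C\kappa$, and $\|U_b\|_{L^4}\le m^C/N$.

Up to powers of $m$, the terms of $U_b$ are the squared sample mean of $x_t$, of order $N^{-1}$; the variation of the mean, of order $M^{-2}$; its cross term with $x_t$, of order $M^{-1}N^{-1/2}$; and the errors from (A.3), truncation and discretization, of order $T^{-1}$. All are $O(1/N)$ because $M\ge\sqrt N$.

Let $\Omega_T=\{\max_b(\|W_b\|+\|U_b\|)\le c_*/4\}$. By Markov's inequality, $P(\Omega_T^c)\le Mm^C/N^2\to0$.

*Step 5 (linearization).* Let $\mathcal L(\Gamma)=-\Gamma_{01}\Gamma_{11}^{-1}$, where $0$ indexes the response and $1$ the $m$ lags. On the convex set of symmetric matrices with spectrum in $[c_*/2,2C_*]$, its first two derivatives are bounded in operator norm, uniformly in $m$.

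The autoregressive terms beyond lag $m$ have $L^2$ norm $O(\rho^m)$. Hence

$$\mathcal L(\Gamma(u))=(\Phi_1(u),\dots,\Phi_m(u))+O(\rho^m).\tag{A.5}$$

Expand $\mathcal L(\Gamma(u))$ around $\bar\Gamma_b$ and average over the block. The linear term cancels, so the first $2p$ blocks of $\mathcal L(\bar\Gamma_b)$ equal $\phi_b+O(M^{-2})$.

Define $d_b$ and $Z_b$ as the first $2p$ blocks of $\mathcal L'(\bar\Gamma_b)[D_b]$ and $\mathcal L'(\bar\Gamma_b)[W_b]$. On $\Omega_T$, Taylor's theorem gives

$$|\Delta_b|\le C(\kappa^2+\|W_b\|^2+\|U_b\|+M^{-2}).$$

Since $m^C/N\le T^{-1/2}$, this proves (i), (iii) and the fourth-moment bound in (ii).

*Step 6 (the noise).* We have $\mathcal L'(\Gamma)[W]=-(I,\mathcal L(\Gamma))\,W_{\cdot1}\Gamma_{11}^{-1}$. So an entry of $Z_b$ is the centred version of $\langle(v^\top x_t)(v'^\top x_t)\rangle_b$, where $|v'|\le C$ and $v$ is a row of $(I,\mathcal L(\bar\Gamma_b))$.

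By (A.5) and $\|\Phi_k\|\le C\rho^k$, the $\ell^1$ norm of $v$ is at most $C+C\sqrt m/M\le C$. Hence the map $y\mapsto(v^\top x_t)_t$ has bounded operator norm. The map $y\mapsto(v'^\top x_t)_t$ has Frobenius norm $O(\sqrt N)$. The kernel of the quadratic form therefore has Frobenius norm $O(N^{-1/2})$, and (A.4) gives $\mathbb E|Z_b|^2\le C/N$.

Finally, the $Z_b$ depend on stretches of $\xi$ that are at least $m$ apart. Applying (F2) repeatedly bounds the total variation distance by $M\beta(m)\to0$. ∎

From now on, statements in probability about $(Z_b)$ are derived under the product law.

### A.4 Proof of Theorem 3

Fix $j$. Applying step 2 of the pipeline to the four terms of Lemma A.3 gives

$$X_\nu=F_\nu+\mathsf D_\nu+\mathsf Z_\nu+\mathsf U_\nu,\qquad\nu=1,2.$$

Define

$$G=\tfrac12(F_1^\top F_2+F_2^\top F_1),\qquad S(v)=|F_1v|+|F_2v|,$$

$$\epsilon_1=\kappa+T^{-1/2},\qquad\epsilon_2=\kappa^2+\sqrt K/T.$$

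**Lemma A.4 (Cross-fitted covariance).** *There is $\Lambda=O_p(1)$ such that, for all $v,w$ simultaneously,*

$$|w^\top(\hat G-G)v|\le\Lambda\big\{\epsilon_1S(v)|w|+\epsilon_1S(w)|v|+\epsilon_2|v||w|\big\}.$$

*Proof.* Lemma A.3 gives $\|\mathsf D_\nu\|\le C\kappa$ and $\|\mathsf U_\nu\|=O_p(\kappa^2+T^{-1/2})$. Before centring, $\mathsf Z_1$ and $\mathsf Z_2$ are independent, have independent mean-zero rows, and have entries of variance at most $C/T$. Centring is an orthogonal projection. Computing second moments gives

$$\|\mathsf Z_\nu\|=O_p(\sqrt{K/T}),\qquad\|\mathsf Z_1^\top\mathsf Z_2\|=O_p(\sqrt K/T),\qquad\|\mathsf P\mathsf Z_\nu\|=O_p(T^{-1/2}),$$

where $\mathsf P$ is any deterministic orthogonal projection of rank at most $2np$.

Let $\mathsf N_\nu=X_\nu-F_\nu$. Projecting onto the column space of $F_1$ gives $|w^\top F_1^\top\mathsf N_2v|\le|F_1w|\,|v|\,O_p(\epsilon_1)$. The same holds with the indices exchanged.

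It remains to bound $\mathsf N_1^\top\mathsf N_2$. The products of $\mathsf D$ with $\mathsf Z$ are $O_p(\kappa T^{-1/2})$, by projecting onto the columns of $\mathsf D$. The product $\mathsf Z_1^\top\mathsf Z_2$ was bounded above. Every other term is bounded by the product of the norms. Each is $O_p(\epsilon_2)$. ∎

*Step 1 (no false drift).* Since $r(\delta_0)\to0$, we have $\epsilon_1=o(\delta_0)$, $\epsilon_2=o(\delta_0^2)$ and $1/M=o(\delta_0)$.

For $\alpha\notin E_j$, let $v^0=\mathbf e_\alpha-\gamma^j_\alpha$. By Lemma A.2(i), $|v^0|\le C$ and $v^{0\top}\phi^j$ is constant. So $F_1v^0=F_2v^0=0$. If $\alpha$ has lag at most $p$, then $v^0$ is admissible and

$$\tau_\alpha\le C(c_1\delta_0^2+\Lambda\epsilon_2).$$

For small $c_1$, this is below $\delta_0^2/10$ with probability tending to one. This proves (a) without using (D).

*Step 2 (all drift is found).* Let $F=(F_1+F_2)/2$ and $\check F=(F_1-F_2)/2$. Then $G=F^\top F-\check F^\top\check F$ and $\|\check F\|\le C/M$. Also $S(v)\le2|Fv|+C|v|/M$. Lemma A.4 and the arithmetic–geometric mean inequality give, simultaneously in $v$,

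$$v^\top\hat Gv\ge\tfrac12|Fv|^2-o_p(\delta_0^2)|v|^2.\tag{A.6}$$

The number $|Fv|$ is the standard deviation of the $K$ group averages of $v^\top\phi^j$. By (A.1), this function has standard deviation at least $\delta|H^\top v|$ and Lipschitz constant at most $C|H^\top v|$. For large $C_1$,

$$|Fv|\ge(\delta-C/K)|H^\top v|\ge\tfrac\delta2|H^\top v|.\tag{A.7}$$

With probability tending to one, the ridge term $c_1\delta_0^2|v|^2$ dominates the error in (A.6). Lemma A.2(ii) then gives $\tau_\alpha\ge\delta^2/8>\delta_0^2/10$ for every $\alpha\in E_j$. Hence $P(\hat{\mathcal E}=\mathcal E)\to1$.

*Step 3 (echo slopes).* For $v$ supported on $E_j$, (A.7) and Lemma A.2(ii) give $|Fv|\ge c\delta|v|$. So, with probability tending to one, all such $v$ satisfy $v^\top\hat Gv\ge|Fv|^2/4$ and $S(v)\le3|Fv|$. In particular, $\hat G_{JJ}$ is invertible.

Let $w=\hat\gamma^j_\alpha-\gamma^j_\alpha$. The normal equations say that $\hat G_{JJ}w=(\hat Gv^0)_J$. Since $Gv^0=0$ and $S(v^0)=0$, Lemma A.4 gives

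$$\tfrac14|Fw|^2\le w^\top\hat Gv^0\le C\Lambda(\epsilon_1|Fw|+\epsilon_2|w|)\le C\Lambda(\epsilon_1+\epsilon_2/\delta)|Fw|.$$

Therefore

$$|w|=O_p\Big(\frac{\epsilon_1}\delta+\frac{\kappa^2}{\delta^2}+\frac1{T\delta^2\sqrt{\delta_0}}\Big)=O_p(r(\delta)).$$

For the last equality, note that $\kappa/\delta\to0$. Moreover, either $\delta_0=\delta$, or $\delta\ge\delta_0\ge T^{-1/3}$. In the second case the third term is at most $1/(\delta\sqrt T)$.

*Step 4 (coefficients).* Given $\mathcal E$, step 5 of the pipeline is a polynomial map of the bounded slopes. By Lemma A.2(iii),

$$\max_{s\le p}\|\hat\Pi_s-\Pi^\circ_s\|=O_p(r(\delta)).\tag{A.8}$$

By Lemma A.3, the window average of $\hat\phi_b-\phi_b$ is $O_p(\kappa+T_w^{-1/2})$. Step 6 is polynomial in $\hat\Pi$ and affine in $\hat\phi_b$, and it maps $(\Pi^\circ,\phi(u))$ to $(B^\circ_k(u))_{k\le p}$. So every window average of these coefficients is estimated within $O_p(r(\delta)+T_w^{-1/2})$. The protected coefficients of $B^\circ$ are those of $B$. ∎

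### A.5 Proof of Theorem 4

*Step 1 (the models).* Let $L=\lfloor1/(3\delta)\rfloor$ and split $(0,1]$ into $L$ equal cells. For $\sigma\in\{\pm1\}^L$, define

$$\theta_\sigma(u)=\sqrt2\,\delta\,\sigma_b\sin(2\pi Lu)\ \text{ on cell }b,\qquad\vartheta(u)=\sqrt2\,\delta\sin(2\pi u).$$

Both vanish for $u\le0$. For $0\le h\le1/8$ and i.i.d. $\eta_t\sim\mathcal N(0,I)$, set

$$A_1=\operatorname{diag}(\theta_\sigma,\vartheta,\dots,\vartheta)+h\,\mathbf e_2\mathbf e_1^\top,\qquad\xi_t=\eta_t-h\,\eta^{(1)}_{t-1}\mathbf e_2,$$

and let all higher lags be zero.

The diagonal paths are 3-Lipschitz, bounded by $1/8$, and have standard deviation $\delta$. Also $\|A_1\|\le1/4$, and $\xi$ is stationary and 1-dependent. Since $P_i=\{(i,1)\}$, all coefficients are protected. So these models lie in $\mathcal P'$. Let $Q_h$ be their mixture over uniform $\sigma$.

*Step 2 (divergence).* Put

$$w_t=\sqrt2\,\delta\sin(2\pi Lt/T)\,Y^{(1)}_{t-1},\qquad\tilde Y_t=Y^{(2)}_t-\vartheta(t/T)\,Y^{(2)}_{t-1}.$$

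For $t/T$ in cell $b$,

$$Y^{(1)}_t=\sigma_bw_t+\eta^{(1)}_t,\qquad\tilde Y_{t+1}=h\sigma_bw_t+\eta^{(2)}_{t+1}.\tag{A.9}$$

For $t\le0$, these pairs are pure noise. Reveal all pairs with $t\le T$ to the statistician. They determine the first two series. The other series are independent of them and carry no information.

The law of $Y^{(1)}$ does not depend on $h$. Given $Y^{(1)}$, the signs are independent, with means $m_b=\tanh(\sum_{t\in b}w_tY^{(1)}_t)$.

Let $\nu_b=\sum_{t\in b}w_t^2$ and $x_b=h^2\nu_b$. Given $Y^{(1)}$, the likelihood ratio of $Q_h$ to $Q_0$ factorizes over cells. Under $Q_0$, factor $b$ has second moment

$$\mathbb E\exp(x_b\sigma_b\sigma_b')=\cosh x_b+m_b^2\sinh x_b,$$

where $\sigma_b,\sigma_b'$ are independent posterior draws. Using $\mathrm{KL}\le\log(1+\chi^2)$,

$$\mathrm{KL}(Q_h\|Q_0)\le\sum_b\mathbb E\min\{x_b,\ x_b^2/2+m_b^2x_b\}.\tag{A.10}$$

The first entry of the minimum gives the bound $Ch^2T\delta^2$.

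Now put $\lambda=T\delta^2/L\asymp T\delta^3$, and suppose $L\le T$ and $\lambda\le1$. All moments of $Y^{(1)}_t$ are bounded, so $\|\nu_b\|_{L^4}\le C\lambda$. Since $|m_b|\le\nu_b+|\sum_{t\in b}w_t\eta^{(1)}_t|$, Burkholder's inequality gives $\|m_b\|_{L^4}\le C\sqrt\lambda$. The second entry in (A.10) then gives the bound $Ch^2L\lambda^2\le Ch^2T^2\delta^5$.

If $\lambda>1$, then $T\delta^2\le CT^2\delta^5$. If $L>T$, then $T\delta^2\le1$. In every case,

$$\mathrm{KL}(Q_h\|Q_0)\le Ch^2\max\{1,\min(T\delta^2,T^2\delta^5)\}.$$

Take $h=c\min\{1,\ \delta^{-1}T^{-1/2}+T^{-1}\delta^{-5/2}\}$ with $c$ small. By Pinsker's inequality, $Q_h$ and $Q_0$ are within $1/2$ in total variation. So every estimator of $A_1[2,1]$ errs by at least $h/2$, with probability at least $1/4$, in one of the models.

*Step 3 (the term $\kappa/\delta$).* Fix $\sigma$ and take $h=\min\{1/8,\kappa/(6\delta)\}$. The same process $Y$ also solves (1) with $A_1[2,1]=0$ and input

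$$\xi'_t=\eta_t+h\,\theta_\sigma\big(\tfrac{t-1}T\big)Y^{(1)}_{t-2}\,\mathbf e_2 .$$

The linear map $\eta\mapsto\xi'-\eta$ has norm at most $h\|\theta_\sigma\|_\infty/(1-\|\theta_\sigma\|_\infty)\le2h\delta$. So the covariance of $\xi'$ is within $6h\delta\le\kappa$ of the identity.

We check the mixing condition. The future $(\xi'_{t'})_{t'\ge t+s}$, for $s\ge3$, depends on $(\eta_{t'})_{t'\le t}$ only through shifts $a_{t'}Y^{(1)}_t$ of the independent Gaussians $\eta^{(2)}_{t'}$, with $|a_{t'}|\le8^{-(t'-t)}$. A Gaussian shift by a vector $v$ changes the law by at most $|v|/2$ in total variation. Hence $\beta(s)\le2\cdot8^{-s}$. For $s\le2$, the bound in (M) is trivial.

Thus two members of $\mathcal P'$ have the same observed law, while their values of $A_1[2,1]$ differ by $h$. With Step 2, this proves the first bound.

*Step 4 (the term $T^{-1/3}$).* Set $h=0$, and replace $\theta_\sigma$ by either

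$$\theta^0(u)=\tfrac18\sin2\pi u\qquad\text{or}\qquad\theta^1(u)=\theta^0(u)+(cT^{-1/3}-|u-u_0|)_+ .$$

Both have standard deviation above $1/12$ for large $T$, so both models lie in $\mathcal P'$. Their divergence is at most $C\sum_t(\theta^1-\theta^0)^2(t/T)\le Cc^3$. The two-point argument gives the rate $T^{-1/3}$, and combining it with the first bound proves the second. ∎

### A.6 Proof of Theorem 5

**Lemma A.5 (Non-degenerate noise).** *Under the hypotheses of Theorem 5, every fixed nonzero linear functional $\ell$ satisfies $\operatorname{Var}\ell(Z_b)\ge c/N$ for all $b$.*

*Proof.* Let $x_t^-=(y_{t-1},\dots,y_{t-m})$ and $\tilde\eta_t=y_t+\mathcal L(\bar\Gamma_b)x_t^-$. By Step 6 of Lemma A.3, $\ell(Z_b)$ is the centred version of $\langle\tilde\eta_t^\top\mathsf Lx_t^-\rangle_b$, for a deterministic matrix $\mathsf L$ with $c\le\|\mathsf L\|_F\le C$.

This is a quadratic form in finitely many centred values of $\xi$. Its symmetric kernel $\mathsf Q$ is determined by $(B,\Psi,\Sigma)$, $\ell$ and the block.

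We first bound $\|\mathsf Q\|_F$ from below by evaluating the form on the Gaussian version of (2). There, (A.2) and (A.5) give $\|\tilde\eta_t-\eta_t\|_{L^4}=O(1/M)$. Replacing $\tilde\eta_t$ by $\eta_t$ thus changes the form by $O(1/M)=o(N^{-1/2})$ in $L^2$. The result is an average of martingale differences, whose variance is at least $c/N$ by (A.3). A quadratic form in a Gaussian vector with bounded covariance operator has variance at most $C\|\mathsf Q\|_F^2$. Hence $\|\mathsf Q\|_F^2\ge c/N$.

Return to the true input. Centre $\varepsilon$ and condition on $(g_t)$. The Hoeffding decomposition gives, for some vectors $v_t$ depending on $(g_t)$,

$$\operatorname{Var}(\ell(Z_b)\mid g)=\sum_{s<t}\operatorname{Var}(2\varepsilon_s^\top\mathsf Q_{st}\varepsilon_t)+\sum_t\operatorname{Var}(\varepsilon_t^\top\mathsf Q_{tt}\varepsilon_t+v_t^\top\varepsilon_t).$$

By (M) and independence, $\varepsilon_t$ has fourth moments. Because it has a density, its distinct monomials of degrees one and two have a positive definite covariance matrix. So the right side is at least $c\|\mathsf Q\|_F^2$. ∎

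*Part (a).* Here $\delta$ is fixed, so $r(\delta)=O(T^{-1/2})$ and $r(\delta_0)\to0$. By Section A.4, $\hat{\mathcal E}=\mathcal E$ with probability tending to one, and every constant coefficient of $B^\circ$ up to lag $p$ is estimated at rate $T^{-1/2}$.

Therefore, with probability tending to one, $\hat{\mathcal G}$ is the graph of $B^\circ$ up to lag $p$. Since $B^\circ$ and $B$ have the same protected coefficients, with the same values, (a) follows.

*Part (b).* Let $\ell$ be the linear part of the map $\hat\phi_b\mapsto\hat A_{b,e}$ when step 6 uses $\Pi^\circ$. It is nonzero, since its weight on $\hat\Phi_{b,k}[i,j]$ is $-1$. Put $\zeta_b=\ell(Z_b)$, and let $A_{b,e}$ be the block average of $A_e$. By Lemma A.3 and (A.8),

$$\hat A_{b,e}=A_{b,e}+\zeta_b+\Delta_b',\qquad M_w^{-1}\sum_{b\in\mathcal W}\Delta_b'^{\,2}=O_p(1/T).$$

Let $V^2=\sum_{b\in\mathcal W}\mathbb E\zeta_b^2$. Lemma A.5 gives $V^2\ge cM_w/N$. Since $M_w\ge cT^{1/35}$,

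$$V^{-4}\sum_{b\in\mathcal W}\mathbb E\zeta_b^4\le m^C/M_w\to0 .$$

Lyapunov's theorem and Chebyshev's inequality now give

$$V^{-1}\sum_{b\in\mathcal W}\zeta_b\xrightarrow{d}\mathcal N(0,1),\qquad V^{-2}\sum_{(b,b')}(\zeta_b-\zeta_{b'})^2\xrightarrow{p}1 .$$

The remainder contributes $V^{-1}\sum_b\Delta'_b=O_p(\sqrt{T_w/T})=o_p(1)$ to the numerator.

For the denominator, adjacent blocks satisfy $|A_{b,e}-A_{b',e}|\le C/M$. By the triangle inequality in $\ell^2$, the signal and the remainder change $M_w\hat s_e/V$ by $O_p(\sqrt N(M^{-1}+T^{-1/2}))=o_p(1)$. Slutsky's lemma gives (b).

*Part (c).* By (a), we may ignore the event that an unprotected coefficient is certified. If $e\in\mathcal D$, then $\lceil\pi_e/q'\rceil\le|\mathcal D|\le n^2p$. So the false discovery proportion is at most

$$\sum_{e\text{ protected and null}}\frac{\mathbf 1\{\pi_e\le n^2p\,q'\}}{\max(1,\lceil\pi_e/q'\rceil)}.$$

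For null $e$, $\pi_e$ equals the $p$-value of the centred statistic in (b), which is asymptotically uniform. The expectation of each summand therefore has limit superior at most $q'\sum_{j\le n^2p}1/j=q/(n^2p)$. There are at most $n^2p$ summands. ∎
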